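# A Short Proof for Agnostic Online Learning with Reliable Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial injection model, a learner classifies a stream in which i.i.d. instances are mixed with adversarial ones, and it pays for abstaining only on the former. Montasser (2026) showed that Multiplicative Weights over brackets achieves sublinear excess misclassification error and sublinear abstention error, for arbitrary labels, adaptive injections, and an unknown distribution. We give a short proof of this theorem, for the same algorithm and with the same rates. The original proof uses uniform convergence to show that brackets built from contaminated data generalize. We instead fix the clean instances, shuffle them, and apply one elementary inequality about random permutations. The only result we import from learning theory is the Sauer–Shelah lemma. The proof gives explicit constants and also covers clean instances that are chosen adversarially and presented in random order.

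## 1 Introduction

The difficulty of online classification depends on where the instances come from. Finite VC dimension suffices when they are i.i.d. [15], whereas worst-case instances require finite Littlestone dimension [9], which even thresholds lack.

Goel, Hanneke, Moran, and Shetty [7] proposed a model between these extremes. An adversary inserts instances of its choice into an i.i.d. stream, and the learner is not told which ones were inserted. The learner may abstain. It is charged for every wrong prediction and for every abstention on an i.i.d. (*clean*) instance.

Montasser [11] obtained *agnostic* guarantees in this model for classes that have small bracketings drawn from a VC class. Most of the work in that proof goes into the abstention error. It shows that, with high probability, every bracket built from the contaminated history has small disagreement mass under the unknown distribution. It then tracks these masses across blocks in which the number of clean instances is random and controlled by the adversary. The theorem, however, only counts abstentions on the instances that actually arrive. This suggests a question:

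> *Can we count the abstentions directly, without estimating anything about the distribution?*

### 1.1 Our Contributions

**Results.** We show that we can.

- We reprove the main theorem of [11] in full (Theorem 1): the agnostic and realizable bounds, over the whole tradeoff curve, against adaptive adversaries.
- The same proof allows the clean instances to be any list of points in random order, even a list chosen by the adversary.

**Techniques.** The abstention analysis rests on two choices.

- *Fix the clean instances and randomize only their order.* Each bracket then becomes one of polynomially many subsets of $\{1,\dots,T\}$, and the distribution disappears from the problem.
- *Count by clean instance instead of by block.* The bracket used on the $j$-th clean instance has no disagreement on the first $j-\tau$ clean instances, where $\tau$ is the block length. This holds whatever the adversary injects, and $j-\tau$ is not random.

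What remains is a short calculation about a random permutation (Lemma 3). Table 1 lists the steps that become unnecessary.

| Step of the abstention analysis in [11] | In this paper |
|---|---|
| Uniform convergence ($\varepsilon$-net) theorem, quoted from [3] (Lemma 6 there) | One use of Jensen's inequality, with no ghost sample |
| VC dimension of the disagreement class, quoted from [3] | Not needed |
| Generalization from contaminated samples (Lemma 7 there) | Not needed |
| $T$ good events, a union bound, and a failure term (in Lemma 8 there) | Not needed |
| A random burn-in block and telescoping over random sample sizes (in Lemma 8 there) | A deterministic harmonic sum |

*Table 1: The two abstention analyses. The quoted results in the left column themselves rely on the Sauer–Shelah lemma, which is all that we quote.*

The algorithm and the misclassification argument are Montasser's. We include the latter, with the usual Multiplicative Weights calculation [4, 10] written out, so that the proof is complete. We also take two observations from [11]: the clean instances can be drawn in advance, and empirical scale $1/(2n)$ forces zero disagreement on $n$ points.

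### 1.2 Related Literature

**Adversarial injections.** The realizable setting is studied in [2, 6, 7, 17]. Goel et al. [7] and Edelman and Goel [6] use exchangeability to bound the probability of abstaining on the $j$-th clean instance and then sum over $j$. We borrow this way of counting. Their bounds on the individual terms come from leave-one-out arguments specific to their learners. Blanchard et al. [2] obtain tight realizable tradeoffs against oblivious adversaries, and note that their full-feedback guarantee survives when the clean instances arrive in random order. We know of no proof of Theorem 1 other than the one in [11].

**Permutation arguments.** Counting the patterns of a class on a fixed sample and then randomizing the order goes back to Vapnik and Chervonenkis [15]. The method is standard in transductive learning [5] and appears in work on random-order online learning [1, 16]. Lemma 3 is an instance of it. The lemma is also a without-replacement relative of the expected-error bounds for consistent learners due to Steinke and Zakynthinou [14] and Haghifam et al. [8]. Our contribution is the direct reduction of the whole abstention analysis to this one inequality.

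## 2 Preliminaries and Technical Definitions

We write $[T]=\{1,\dots,T\}$. Logarithms are natural, and all strategies are assumed measurable.

**Problem Setup.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $D$ be a distribution on $\mathcal X$ that the learner does not know. Round $t\in[T]$ proceeds as follows.

1. Knowing the past, the adversary declares the round clean ($c_t=0$) or injected ($c_t=1$). The learner does not see $c_t$.
2. In a clean round, $x_t$ is a fresh draw from $D$. Otherwise the adversary picks $x_t$. In both cases the adversary then picks $y_t\in\{0,1\}$.
3. The learner sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$, and then sees $y_t$.

Here $\perp$ is an abstention. We measure

$$
\mathrm{MissErr}=\sum_{t=1}^T\mathbf 1[\hat y_t=1-y_t],\qquad
\mathrm{AbsErr}=\sum_{t=1}^T\mathbf 1[c_t=0,\ \hat y_t=\perp],
$$

and compare the first quantity with $\mathrm{OPT}=\min_{h\in\mathcal H}\sum_{t=1}^T\mathbf 1[h(x_t)\ne y_t]$.

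**Remark 1 (Random Order).** In the *random-order model*, the adversary first chooses a list $u_1,\dots,u_T\in\mathcal X$, with repetitions allowed. A hidden uniform permutation $\pi$ of $[T]$ is drawn independently, and the $j$-th clean round, if there is one, presents $u_{\pi(j)}$. Everything else is unchanged.

If the list is drawn from $D^T$ and not otherwise consulted, then $u_{\pi(1)},\dots,u_{\pi(T)}$ are i.i.d. from $D$, and we recover the original protocol. Hence a bound in expectation that holds for every list also holds for every $D$.

**Brackets.** A *bracket* is a pair $b=(b^-,b^+)$ of functions $\mathcal X\to\{0,1\}$ with $b^-\le b^+$ pointwise. It *contains* $h$ if $b^-\le h\le b^+$. Its *expert* is

$$
E_b(x)=\begin{cases}b^-(x)&\text{if } b^-(x)=b^+(x),\\ \perp&\text{otherwise.}\end{cases}
$$

**Definition 1 (Bracket Class [11]).** An *$\varepsilon$-bracketing* of $\mathcal H$ under a distribution $\mu$ is a finite family of brackets, each satisfying $\mu(b^-\ne b^+)\le\varepsilon$, such that every $h\in\mathcal H$ is contained in one of them. A class $\mathcal B\subseteq\{0,1\}^{\mathcal X}$ is a *bracket class* for $\mathcal H$ if, for every $\mu$ and every $\varepsilon\in(0,1)$, such a family exists inside $\mathcal B\times\mathcal B$. We write $\mathcal N_{[\,]}(\mathcal H,\mathcal B,\varepsilon)$ for the supremum over $\mu$ of the size of the smallest such family, and $d_{\mathcal B}$ for the VC dimension of $\mathcal B$.

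## 3 Main Result

The following is Theorem 1 of [11], with explicit constants and with the random-order model added.

**Theorem 1.** *Let $\mathcal B$ be a bracket class for $\mathcal H$, let $T\ge1$ and $\alpha\in[0,1]$, and put $N=\mathcal N_{[\,]}(\mathcal H,\mathcal B,1/(2T))$. For every distribution $D$ and every adaptive adversary, Algorithm 1 with $\tau=\lceil T^{1-\alpha}\rceil$ satisfies*

$$
\mathbb E[\mathrm{MissErr}-\mathrm{OPT}]\le 2\sqrt{T^{1+\alpha}\log N}
\qquad\text{and}\qquad
\mathbb E[\mathrm{AbsErr}]\le 6T^{1-\alpha}+16\,d_{\mathcal B}\log^2T .
$$

*In the realizable setting ($\mathrm{OPT}=0$), it satisfies the same abstention bound and*

$$
\mathbb E[\mathrm{MissErr}]\le 2T^{\alpha}\log N .
$$

*All of these bounds also hold in the random-order model.*

---

**Algorithm 1 (Montasser [11]).** Split $[T]$ into consecutive blocks $I_1,I_2,\dots$ of length $\tau$, the last possibly shorter. Abstain throughout $I_1$. For each block $I_r$ with $r\ge2$:

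1. Let $n=(r-1)\tau$. Choose a smallest $1/(2n)$-bracketing $\mathcal B_r\subseteq\mathcal B\times\mathcal B$ of $\mathcal H$ under the empirical distribution of $x_1,\dots,x_n$. Give each of its brackets weight $1$.
2. In each round $t\in I_r$, draw $b_t\in\mathcal B_r$ with probability proportional to its weight and output $E_{b_t}(x_t)$. Then multiply by $e^{-\eta}$ the weight of each $b$ with $E_b(x_t)=1-y_t$.

As in [11], take $\eta=\sqrt{8\log|\mathcal B_r|/\tau}$ in the agnostic setting and any $\eta\ge\log2$ in the realizable setting.

---

Since $n\le T$, we have $|\mathcal B_r|\le N$. Since each of $x_1,\dots,x_n$ has empirical mass at least $1/n>1/(2n)$,

$$
b^-(x_s)=b^+(x_s)\quad\text{for every } b\in\mathcal B_r \text{ and every round } s \text{ before } I_r. \tag{1}
$$

## 4 Overview of Our Approach

**Warmup: a card game.** A shuffled deck of $T$ cards is dealt one card at a time, and a family of $M$ sets of cards is fixed before the shuffle. Just before card $j$ is dealt, a player names a set from the family that contains none of the first $m$ cards. The player wins if card $j$ lies in that set.

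A set of size $k$ avoids the first $m$ cards with probability at most $e^{-mk/T}$. So the player cannot expect to name a set larger than $(T/m)\log M$. Card $j$ is uniform among the $T+1-j$ remaining cards, so the player rarely wins.

**Adding the adversary.** Algorithm 1 plays this game. The cards are the clean instances, and the named set consists of those on which the sampled expert would abstain. By (1), the move is legal with $m=j-\tau$. Injections and labels can influence which legal set is named, but the bound holds for every player, so they need no separate analysis.

## 5 Proof of Theorem 1

By Remark 1, it suffices to work in the random-order model with a fixed list $u_1,\dots,u_T$. Let $\tau\in[T]$.

### 5.1 Misclassification Error Analysis

**Lemma 1 (Misclassification Error).** *Algorithm 1 satisfies $\mathbb E[\mathrm{MissErr}-\mathrm{OPT}]\le 2(T/\tau)\sqrt{\tau\log N}$. In the realizable setting, it satisfies $\mathbb E[\mathrm{MissErr}]\le2(T/\tau)\log N$.*

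*Proof.* For $t>\tau$, let $q_t$ be the fraction of the weight, before the update in round $t$, held by brackets with $E_b(x_t)=1-y_t$. Put $Q_r=\sum_{t\in I_r}q_t$. The pair $(x_t,y_t)$ is chosen before $b_t$ is drawn, so $\mathbb E[\mathrm{MissErr}]=\mathbb E\sum_{r\ge2}Q_r$.

Fix a realization of the interaction. Let $h_\star$ attain $\mathrm{OPT}$, and let $L_r$ count its errors in $I_r$. Some $b\in\mathcal B_r$ contains $h_\star$. Its expert always outputs either $h_\star(x)$ or $\perp$, so its weight at the end of the block is at least $e^{-\eta L_r}$. The total weight starts at $|\mathcal B_r|$, and round $t$ multiplies it by $1-(1-e^{-\eta})q_t\le\exp(-(1-e^{-\eta})q_t)$. Comparing the weight of $b$ with the total gives

$$
(1-e^{-\eta})\,Q_r\le\eta L_r+\log|\mathcal B_r| . \tag{2}
$$

In the realizable setting, $L_r=0$ and $1-e^{-\eta}\ge1/2$, so $Q_r\le2\log N$.

In the agnostic setting, if $|\mathcal B_r|=1$ then the learner follows $b$, and $Q_r\le L_r$. Otherwise $\eta>0$, and (2) together with $1-e^{-\eta}\ge\eta-\eta^2/2$ and $Q_r\le\tau$ gives

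$$
Q_r-L_r\le\frac{\log|\mathcal B_r|}{\eta}+\frac{\eta\tau}{2}\le2\sqrt{\tau\log N}.
$$

Sum over the at most $T/\tau$ blocks with $r\ge2$, use $\sum_r L_r\le\mathrm{OPT}$, and take expectations. ∎

### 5.2 Abstention Error Analysis

We first state the one result that we quote.

**Lemma 2 (Sauer–Shelah [12, 13]).** *A class of VC dimension $d$ induces at most $\sum_{i=0}^d\binom Ti\le(T+1)^d$ labelings of any list of $T$ points.*

Next we analyze the card game.

**Lemma 3 (Shuffling).** *Let $\mathcal A$ be a fixed family of subsets of $[T]$, let $\pi$ be a uniform permutation of $[T]$, and let $1\le m<j\le T$. Suppose that $A\in\mathcal A$ is a function of $\pi(1),\dots,\pi(j-1)$ and never contains any of $\pi(1),\dots,\pi(m)$. Then*

$$
\mathbb P(\pi(j)\in A)\le\frac{T\log|\mathcal A|}{m\,(T+1-j)} .
$$

*Proof.* Fix $S\in\mathcal A$. The event $A=S$ requires the first $m$ draws to miss $S$. Given that the earlier draws missed $S$, each draw hits it with probability at least $|S|/T$. Hence $\mathbb P(A=S)\le e^{-m|S|/T}$, and Jensen's inequality gives

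$$
e^{m\,\mathbb E|A|/T}\le\mathbb E\,e^{m|A|/T}=\sum_{S\in\mathcal A}\mathbb P(A=S)\,e^{m|S|/T}\le|\mathcal A| .
$$

Thus $\mathbb E|A|\le(T/m)\log|\mathcal A|$. Given the first $j-1$ draws, $A$ is fixed and $\pi(j)$ is uniform over $T+1-j$ values. Therefore $\mathbb P(\pi(j)\in A)\le\mathbb E|A|/(T+1-j)$. ∎

It remains to check that Algorithm 1 follows the rules of the game.

**Lemma 4 (Abstention Error).** *For any learning rate, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{AbsErr}]\le3\tau+8\,d_{\mathcal B}\log(T+1)\log(T/\tau).
$$

*Proof.* Fix the private coins of the learner and the adversary. They are independent of $\pi$, so $\pi$ is still uniform and is now the only randomness. For $b=(b^-,b^+)\in\mathcal B\times\mathcal B$, let

$$
A(b)=\{i\in[T]:b^-(u_i)\ne b^+(u_i)\},
$$

and let $\mathcal A$ be the family of all these sets. It contains $\emptyset$ and does not depend on $\pi$. Each member is determined by two labelings of the list, so $|\mathcal A|\le(T+1)^{2d_{\mathcal B}}$ by Lemma 2.

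For $\tau<j\le T$, put $A_j=A(b_t)$ if round $t$ is the $j$-th clean round, and put $A_j=\emptyset$ if there is no such round. An abstention on the $j$-th clean round occurs exactly when $\pi(j)\in A_j$. The set $A_j$ satisfies the hypotheses of Lemma 3 with $m=j-\tau$:

- *It is a function of $\pi(1),\dots,\pi(j-1)$.* These values determine the interaction until a $j$-th clean instance is requested. In particular, they determine whether that happens and what the weights are at that time. They therefore determine $b_t$, which is drawn without looking at $x_t$.
- *It contains none of $\pi(1),\dots,\pi(j-\tau)$.* A block has at most $\tau$ rounds, so the first $j-\tau$ clean rounds precede the block containing the $j$-th. Now apply (1).

For $2\tau<j\le T-\tau$ we have $j-\tau\ge j/2$, so Lemma 3 gives

$$
\mathbb P(\pi(j)\in A_j)\le\frac{2T\log|\mathcal A|}{j\,(T+1-j)}\le2\log|\mathcal A|\left(\frac1j+\frac1{T+1-j}\right).
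$$

Over this range of $j$, each of the two fractions in parentheses sums to at most $\sum_{k=\tau+1}^T1/k\le\log(T/\tau)$. The other values of $j$ account for at most $3\tau$ abstentions. Hence $\mathbb E[\mathrm{AbsErr}]\le3\tau+4\log|\mathcal A|\log(T/\tau)$. Substitute the bound on $|\mathcal A|$ and average over the coins. ∎

*Proof of Theorem 1.* The choice $\tau=\lceil T^{1-\alpha}\rceil$ lies in $[T]$ and satisfies $T^{1-\alpha}\le\tau\le2T^{1-\alpha}$. Lemma 1 gives both misclassification bounds. Lemma 4 gives the abstention bound, because $\log(T+1)\log T\le2\log^2T$ for every integer $T\ge1$. ∎

## 6 Discussion

**What the abstention bound uses.** The proof of Lemma 4 does not depend on the update rule. It applies to any way of choosing $b_t\in\mathcal B_r$ before seeing $x_t$. The VC dimension enters only through $|\mathcal A|$, so any sharper count of the disagreement patterns on $T$ points improves the bound directly.

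**The role of the bracket class.** Like the original proof, ours needs the brackets to come from a fixed class of bounded complexity. Montasser [11] asks whether small bracketing numbers always yield such a class. Our argument does not settle that question.
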